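# Sample-Optimal PAC Learning of Multiclass Linear Classifiers with Nasty Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a $k$-class linear classifier in $\mathbb R^d$ under nasty noise of rate $\eta$. The clean data have margin $\gamma$ and come from a mixture with weights at least $\alpha$ and covariances at most $\sigma^2I$. The best previous bound for an efficient algorithm is $\tilde O(k^2d)$. For target error $\epsilon$ and $\rho=\max\{\alpha,\epsilon\}$, we give a polynomial-time proper learner that uses
$$O\Big(\frac{d\sigma^2}{\rho\gamma^2}\Big(\sqrt{\frac\eta\rho}+\frac{\sigma^2}{\epsilon\gamma^2}\Big)\Big)$$
samples, plus a term independent of $d$. In high dimension we prove a lower bound for all proper learners that matches it up to an absolute constant. Under the hypotheses of the previous result, the leading term drops from $k^2d\log d$ to at most $d/k^{3/2}$. We also improve the previous bound for logconcave mixtures.

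## 1 Introduction

This paper concerns the amount of data needed to learn multiclass linear classifiers from a corrupted sample. For two classes, a margin condition combined with concentration allows a noise rate that does not shrink with the target error (Talwar, 2020; Shen, 2025). Adhikari & Zeng (2026) and Anonymous (2027) obtain such guarantees for $k$ classes and nasty noise, with $\tilde O(k^2d)$ samples. That bound exceeds the number of parameters and does not improve as the margin grows. Without corruptions, however, well-separated Gaussians can be classified from far fewer than $d$ samples (Ndaoud, 2018). This leads to our question:

> How many samples does robust multiclass learning require, and can a polynomial-time algorithm work with that many?

We determine the answer in high dimension, up to a constant factor. A matrix $W\in\mathbb R^{k\times d}$ with rows $w_y$ defines the classifier $h_W(x)=\arg\max_{y\in[k]}\langle w_y,x\rangle$, with ties going to the smallest label. Its error on a labeled distribution $\mathcal D$ is $\mathrm{err}(W)=\Pr_{\mathcal D}(h_W(x)\ne y)$.

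**Definition 1.1** (Proper learning with nasty noise)**.** *The learner chooses $n$. An adversary who knows $\mathcal D$ and the algorithm sees $n$ independent draws from $\mathcal D$ and overwrites at most $\eta n$ of them arbitrarily. From the result, the learner must output $\widehat W\in\mathbb R^{k\times d}$ such that $\mathrm{err}(\widehat W)\le\epsilon$ with probability at least $1-\delta$.*

### 1.1 Main results

We use the assumptions of Anonymous (2027). Matrix norms are Frobenius norms, $k\ge2$, and $\epsilon,\delta\in(0,1/2]$.

**Assumption 1.1** (Margin)**.** *Some $W^*$ with $\|W^*\|\le1$ satisfies $\langle w_y^*-w_{y'}^*,x\rangle\ge\gamma$ for all $(x,y)$ in the support of $\mathcal D$ and all $y'\ne y$.*

**Assumption 1.2** (Bounded covariance mixture)**.** *The marginal of $x$ is $\sum_{j=1}^Kq_j\mathcal D_j$. Each weight $q_j$ is at least $\alpha$, and $\mathcal D_j$ has mean $\mu_j$ and covariance $\Sigma_j\preceq\sigma^2I$.*

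**Assumption 1.3** (Logconcave mixture)**.** *In addition, each $\mathcal D_j$ is logconcave, possibly on an affine subspace.*

The means are unbounded, a class may contain many components, and components may overlap. Throughout, $\rho=\max\{\alpha,\epsilon\}$, and $C$ is a sufficiently large absolute constant.

**Theorem 1.2** (Main theorem, bounded covariance)**.** *Let Assumptions 1.1 and 1.2 hold with $\gamma\ge8\sigma\sqrt{2/\epsilon}$, and let $0<\eta\le2^{-12}\alpha$. Algorithm 1 runs in polynomial time and meets Definition 1.1 for every even*
$$n\ge C\left[\frac{d\sigma^2}{\rho\gamma^2}\left(\sqrt{\frac\eta\rho}+\frac{\sigma^2}{\epsilon\gamma^2}\right)+\frac1\alpha\log\frac k\alpha+\frac1\eta\log\frac1\delta\right].\tag{1}$$

**Theorem 1.3** (Main theorem, logconcave)**.** *Let Assumptions 1.1–1.3 hold. Suppose that $\sigma(1+\log\frac2\epsilon)\le\tau\le\gamma/8$ and $0<\eta\le\min\{2^{-12}\alpha,(\frac{\rho\tau}{75\sigma})^2\}$. The same conclusion holds for every even*
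$$n\ge C\left[\frac{d\sigma^2}{\rho\gamma^2}\left(\sqrt{\frac\eta\rho}+\frac{\tau^2}{\gamma^2}\right)+\frac{\sigma^2}{\alpha\rho\tau^2}+\frac1\alpha\log\frac k\alpha+\frac1\eta\log\frac1\delta\right].\tag{2}$$

The next theorem applies to learners with any running time.

**Theorem 1.4** (Lower bound)**.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\le1/16$, $\alpha\le1/2$ and $0<\eta\le\rho$. Assume one of:*

*(a) $\delta\le1/4$ and $d\ge C(\gamma/\sigma)^4\rho/\eta$;*

*(b) $\delta\le c\eta/\rho$ and $\eta n\ge1$, with $d$ arbitrary.*

*If $\gamma\ge\sigma/\sqrt\epsilon$, every learner meeting Definition 1.1 under Assumptions 1.1 and 1.2 needs*
$$n\ge c\,\frac{d\sigma^2}{\rho\gamma^2}\left(\sqrt{\frac\eta\rho}+\frac{\sigma^2}{\epsilon\gamma^2}\right).$$
*Under Assumptions 1.1–1.3, the bound holds for every $\gamma\ge\sigma$, with $\sigma^2/\gamma^2$ in place of $\sigma^2/(\epsilon\gamma^2)$.*

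**Remark 1.5** (Comparison)**.** Anonymous (2027, Theorem 1.2) assumes $\alpha\in[0.6/k,1/k]$, $\gamma>8\sigma\sqrt{k/\epsilon}$ and noise rate at most $\eta=2^{-12}k^{-2}$. The sample bound there has order $k^2(d\log d+\log\frac k{\epsilon\delta})+kd\log\frac1\delta$. Those hypotheses imply ours, and (1) becomes
$$O\left(d\cdot\min\Big\{\frac{\epsilon}{\sqrt k},\frac1{k^2\sqrt\epsilon}\Big\}+k^2\log\frac1\delta\right).$$
The minimum never exceeds $k^{-3/2}$. The hypotheses of their logconcave theorem also imply ours, and (2) then gives $O(kd/\log^2(k/\epsilon)+k^2\log\frac1\delta)$. As a by-product, Theorem 1.2 allows a margin smaller by a factor of order $\sqrt k$ and a noise rate larger by a factor of order $k$.

**Remark 1.6** (Optimality)**.** When $d\ge C(\gamma/\sigma)^4(\rho/\eta)\log\frac k{\alpha\delta}$, the first term dominates (1). Case (a) then shows that (1) is optimal up to an absolute constant. Case (b) covers every dimension, provided $\delta$ is small and the adversary may change at least one point. There the only gap is a logarithm in the terms independent of $d$.

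**Remark 1.7** (Effective dimension)**.** The proofs of (1) and (2) use $d$ only through $\mathrm{tr}\,\Sigma_j\le d\sigma^2$. In both bounds and in the parameters of the algorithm, $d$ may be replaced by any known positive upper bound on $\max_j\mathrm{tr}\,\Sigma_j/\sigma^2$.

### 1.2 Overview of techniques

**Algorithmic design.** When $n\ll d$, the empirical variance of clean data can be about $d\sigma^2/n$ in directions that depend on the sample. We therefore split the sample. The first half defines a convex set of candidate classifiers, each a well-spread combination of its points plus a small arbitrary matrix. The second half evaluates the candidates. The small matrix absorbs what the adversary does to the first half. In particular, the set always contains one good classifier that is independent of the original second half.

**Maximizing over support graphs.** With so few heavy-tailed samples, we can guarantee a spectral bound only after discarding a constant fraction of the clean points. A global pruning budget that large could erase an entire component. We instead define the loss as the *maximum* weighted hinge loss over all feasible support graphs. One feasible graph covers most of every component, and no feasible graph gives much influence to corrupted points.

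**Lower bound by rotations.** The adversary rotates the sample in a plane orthogonal to all but $\eta n$ of its points. After the instance is randomly oriented, the learner cannot detect this change. We choose the plane so that the rotation moves both class means toward the same side of the learned boundary. This produces the factor $\sqrt{\eta/\rho}$.

## 2 Related Work

Nasty noise was introduced by Bshouty et al. (2002). For halfspaces over logconcave mixtures with a margin, Talwar (2020) proves that hinge loss minimization is robust. Shen (2025) tolerates a constant malicious noise rate with $\tilde O(d)$ samples when $\sigma^2=1/d$. He also remarks that random projection should reduce this to $\tilde O(1/\gamma^2)$, which is the scale $d\sigma^2/\gamma^2$ in our notation.

The closest work is Anonymous (2027). We take from it the support graph constraints and the idea of comparing a corrupted point with an average of clean points of the same label. Adhikari & Zeng (2026) state a similar theorem using the clustering algorithm of Diakonikolas et al. (2023), which needs separated components and $\tilde O(d/\alpha^2)$ samples. The agnostic multiclass learners of Diakonikolas et al. (2026) address label noise under a Gaussian marginal, and their error grows with the noise rate.

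For two balanced Gaussians without corruptions, the scale $d\sigma^4/\gamma^4$ is known (Ndaoud, 2018; Minsker et al., 2021). Canonne et al. (2023) show that adaptive corruptions raise the sample complexity of mean testing, another task that can be solved with fewer than $d$ samples.

Several of our tools are borrowed. Lemma E.5 is a weighted, trace-based version of the barrier argument of Batson et al. (2012), as adapted to random samples by Charikar et al. (2017, Proposition B.1). Lemma 5.2 is the dual form of the soft-margin SVM (Crammer & Singer, 2001) at the population level. Capping example weights for robustness also appears in smooth boosting (Servedio, 2003). Our use of a clipped empirical process follows Lugosi & Mendelson (2019). Averaging over rotations is the classical invariance argument of decision theory.

## 3 Preliminaries

We rescale so that $\sigma=1$. In the bounded covariance case, set $\tau=\sqrt{2/\epsilon}$. The hypotheses of Theorem 1.2 then imply the noise bound of Theorem 1.3 and, after adjusting $C$, condition (2). We treat both theorems together, with $2\le\tau\le\gamma/8$.

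**Margins and loss.** Define
$$\mathrm{mar}(W;x,y)=\min_{y'\ne y}\langle w_y-w_{y'},x\rangle,\qquad \ell_\theta(W;x,y)=(\theta-\mathrm{mar}(W;x,y))_+,$$
and write $\ell=\ell_{0.98\gamma}$. The loss is convex in $W$ and convex in $x$. Margin and loss are both $\sqrt2$-Lipschitz functions of the score vector $Wx$.

**Tail bounds.** Write a draw from $\mathcal D_j$ as $\mu_j+\xi$. For every fixed $V$ with $\|V\|\le1$,
$$\mathbb E\|V\xi\|^2\le1,\qquad\Pr(\|V\xi\|>\tau)\le\frac\epsilon2,\qquad\mathbb E(\|V\xi\|-\tau)_+\le\frac{\epsilon\tau}4.\tag{3}$$
For bounded covariance, use Markov's inequality and $(s-\tau)_+\le s^2/(4\tau)$. For logconcave components, Fact E.1 gives the stronger bound
$$\Pr(\|V\xi\|>\tau+s)\le\tfrac\epsilon2e^{-s}\qquad(s\ge0).\tag{4}$$

**Additional notation.** The standard basis of $\mathbb R^k$ is $(e_y)$. We write $P$ for the orthogonal projection onto the span of the $\mu_j$. Its rank is at most $K\le1/\alpha$.

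## 4 Algorithm

Let $m=n/2$ and $\kappa=10^{-3}$, and set
$$\Gamma=40(m+d),\quad\lambda=\frac1{\kappa\rho\gamma},\quad\Lambda=\frac{2\lambda}m,\quad t=\frac d{\rho m\gamma^2},\quad r=\frac\kappa{\sqrt t},\quad R=1+\frac{\kappa\gamma}\tau.$$

**Support graphs.** Let $H$ index $m$ received points. The set $\mathcal G(H)$ consists of the symmetric nonnegative matrices $(a_{il})_{i,l\in H}$ whose row sums $a_i$ satisfy
$$a_i\le1,\qquad a_{il}\le\frac{2a_i}{\alpha m},\qquad\frac12\sum_{i,l}a_{il}(x_i-x_l)(x_i-x_l)^\top\preceq\Gamma I.\tag{5}$$
We also require $a_{il}=0$ unless $y_i=y_l$ and this label occurs at least $0.8\alpha m$ times in $H$. Unlike the program of Anonymous (2027), this one has no lower bound on the total weight.

**Algorithm 1** (Split-sample robust SVM)

1. Split the received sample uniformly at random into halves $A$ and $B$.
2. Let $\mathcal W$ be the set of matrices $W=\sum_{i\in A}b_ix_i^\top+U$ such that, for some $a\in\mathcal G(A)$,
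$$\|b_i\|\le\Lambda a_i,\qquad\sum_i\|b_i\|\le2/\gamma,\qquad\|U\|\le r,\qquad\|W\|\le R.$$
3. Define $F(W)=\max_{a\in\mathcal G(B)}\sum_{i\in B}a_i\,\ell(W;x_i,y_i)$.
4. Return $\widehat W\in\mathcal W$ with $F(\widehat W)\le\min_{\mathcal W}F+0.01\rho\gamma m$.

## 5 Analysis

Let $(\bar x_i,\bar y_i)$ be the original example in position $i$, with $\bar x_i=\mu_{j(i)}+\xi_i$. The split is independent of the original draws, so the two original halves are independent samples from $\mathcal D$. All probabilistic events in the upper bound concern the original examples. Their consequences hold for every corruption of at most $2\eta m$ positions.

We write $o(1)$ for a quantity bounded by a function of $C$ alone that tends to zero as $C\to\infty$. Constants in $O(\cdot)$ are absolute and independent of $C$. The hypotheses give
$$t\sqrt{\frac\eta\rho}+\frac{t\tau^2}{\gamma^2}+\frac K{\rho m\tau^2}+\frac{\log(k/\alpha)}{\alpha m}+\frac{\log(1/\delta)}{\eta m}=o(1),\qquad\sqrt\eta\le\frac{\rho\tau}{75},\qquad R\le\frac{0.126\gamma}\tau.\tag{6}$$
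Since $\sqrt{\eta d/m}=\rho\gamma\sqrt{t\eta/\rho}$, it follows that
$$\frac\tau\gamma+\Lambda\sqrt{\eta m\Gamma}=O\left(\frac\tau\gamma+\sqrt{\frac{t\eta}\rho}\right)=o(1)\,r.\tag{7}$$

### 5.1 The clean distribution

The first two lemmas concern $\mathcal D$ alone. They are proved in Appendix A.

**Lemma 5.1** (Component labels)**.** *Each component $j$ has a label $y^{(j)}$ such that a draw from $\mathcal D_j$ receives a different label with probability at most $\epsilon/28$.*

**Lemma 5.2** (A classifier built from the means)**.** *There is a matrix $W^\circ=\sum_jg_j\mu_j^\top+U_0$ such that*
$$\|W^\circ\|\le1,\quad\mathbb E\,\ell_\gamma(W^\circ;x,y)\le\frac{\kappa\rho\gamma}2,\quad\|g_j\|\le\sqrt2\lambda q_j,\quad\sum_j\|g_j\|\le\frac{\sqrt2}\gamma,\quad\|U_0\|=O\Big(\frac\tau\gamma\Big).$$

### 5.2 Support graphs

For $H\in\{A,B\}$, let $H_j$ be the positions in $H$ originally drawn from component $j$. The next two lemmas are proved in Appendix B.

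**Lemma 5.3** (Cores)**.** *With probability at least $1-\delta/4$, the following holds in each half $H$. For all $j$ we have $|H_j|\ge0.9q_jm$. There are sets $G_j\subseteq H_j$, determined by the original half, whose points have original label $y^{(j)}$ and satisfy*
$$|G_j|\ge0.9|H_j|,\qquad\sum_{i\in G}\xi_i\xi_i^\top\preceq\Gamma I,\qquad\text{where }G=\bigcup_jG_j.$$
*For $H=A$, the weights $\omega_i=\|g_{j(i)}\|/|A_{j(i)}|$ also satisfy*
$$\sum_{i\in G}\omega_i\xi_i\xi_i^\top\preceq O(\gamma^{-1}+\Lambda d)I,\qquad\sum_{i\in G}\omega_iP\xi_i\xi_i^\top P\preceq O(\gamma^{-1}+\Lambda K)I.\tag{8}$$
*The uncorrupted part $G_j'$ of $G_j$ has size at least $0.89|H_j|\ge0.8q_jm$. Some $a\in\mathcal G(H)$ has $a_i=1$ on $\bigcup_jG_j'$.*

**Lemma 5.4** (Influence of exceptional points)**.**

*(i) For every $W$ and every $D\subseteq B$ with $|D|\le3\eta m$,*
$$F(W)\le2\sum_{i\in B\setminus D}\ell(W;x_i,y_i)+16\sqrt{\eta m(m+d)}\,\|W\|.$$
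*(ii) The set $\mathcal W$ is contained in the following set, which depends only on the original half $A$:*
$$\overline{\mathcal W}=\Big\{W=\sum_{i\in A}b_i\bar x_i^\top+U:\ \|b_i\|\le2\Lambda,\ \sum_i\|b_i\|\le\frac2\gamma,\ \|U\|\le2r,\ \|W\|\le R\Big\}.$$

### 5.3 Analysis of Algorithm 1

Appendix C proves the following three statements.

**Proposition 5.5** (Some candidate has small loss)**.** *With probability at least $1-\delta/2$, we have $\min_{\mathcal W}F\le0.04\rho\gamma m$.*

**Proposition 5.6** (Small loss implies small error)**.** *With probability at least $1-\delta/2$, every $W\in\mathcal W$ with $F(W)<0.08\rho\gamma m$ has $\mathrm{err}(W)\le\epsilon$.*

**Lemma 5.7** (Runtime)**.** *Step 4 can be carried out in time polynomial in $n$, $d$, $k$ and the bit length of the input.*

*Proof of Theorems 1.2 and 1.3.* Both propositions hold with probability at least $1-\delta$. The output then has $F(\widehat W)\le0.05\rho\gamma m$, so its error is at most $\epsilon$. Lemma 5.7 bounds the running time. ∎

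### 5.4 Lower bound on the sample complexity

Our hard distributions use only labels 1 and 2. Call a vector $v$ *good* for such a distribution if the rule "predict 1 when $\langle v,x\rangle\ge0$, and 2 otherwise" has error at most $\epsilon$. If $\mathrm{err}(W)\le\epsilon$, then $w_1-w_2$ is good. Orthogonal maps act on features and leave labels unchanged, so they preserve all three assumptions.

**Lemma 5.8** (Hidden rotations)**.** *Fix a learner meeting Definition 1.1 on all orthogonal images of $\mathcal D$. Draw $\overline S\sim\mathcal D^n$ and an independent Haar orthogonal matrix $O$. Run the learner on $O\overline S$ and put $v=O^\top(\widehat w_1-\widehat w_2)$.*

*(i) Given $\overline S$, the law of $v$ is invariant under orthogonal maps that fix every sample point.*

*(ii) Let $Q$ be an orthogonal map, determined by $\overline S$ and independent auxiliary randomness, that moves at most $\eta n$ sample points. Then $v$ is good for $Q\mathcal D$ with probability at least $1-\delta$.*

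Appendix D proves this lemma and deduces Theorem 1.4.

## 6 Conclusion and Limitations

We have determined the high-dimensional sample complexity of proper multiclass learning with nasty noise over bounded covariance mixtures, and attained it in polynomial time. The lower bound does not cover improper learners, and we do not claim that the terms independent of $d$ are optimal. For logconcave mixtures, the corruption term is tight, but the other term proportional to $d$ has a gap of $\tau^2/\sigma^2$. This gap is $O(\log^2(1/\epsilon))$ under the hypotheses of Anonymous (2027).

## A The Clean Distribution

**Proof of Lemma 5.1.** By (3), some support point $x^0$ of $\mathcal D_j$ has $\|W^*(x^0-\mu_j)\|\le1$. Let $y^{(j)}$ be its label. If $x=\mu_j+\xi$ has another label $y$, adding the two margin inequalities gives $\langle w^*_{y^{(j)}}-w^*_y,x^0-x\rangle\ge2\gamma$. Hence $\|W^*\xi\|\ge\sqrt2\gamma-1\ge8\tau$. By (3) and Markov's inequality, this has probability at most $(\epsilon\tau/4)/(7\tau)$. ∎

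**Proof of Lemma 5.2.** Let $W^\circ$ minimize $\frac12\|W\|^2+\lambda\,\mathbb E\,\ell_\gamma(W;x,y)$. The value at $W^*$ is at most $1/2$, which gives the first two bounds.

By stationarity and Fact E.3, $W^\circ=\mathbb E[gx^\top]$ for some $g=\theta(e_y-p)$. Here $\theta=\theta(x,y)\in[0,\lambda]$, and $p=p(x,y)$ is a probability vector on the labels other than $y$. The margin condition gives
$$1\ge\langle W^\circ,W^*\rangle=\mathbb E[\theta(e_y-p)^\top W^*x]\ge\gamma\,\mathbb E\theta.$$
Thus $\|g\|\le\sqrt2\lambda$ and $\mathbb E\|g\|\le\sqrt2/\gamma$. Put $g_j=q_j\mathbb E_{\mathcal D_j}g$ and $U_0=\mathbb E[g\xi^\top]$. The bounds on $g_j$ follow. For $\|V\|\le1$, (3) and $\lambda\epsilon\le1/(\kappa\gamma)$ give
$$\langle V,U_0\rangle\le\tau\,\mathbb E\|g\|+\sqrt2\lambda\,\mathbb E(\|V\xi\|-\tau)_+=O(\tau/\gamma).\qquad∎$$

## B Support Graphs

**Proof of Lemma 5.3.** By the Chernoff bound, $|H_j|\ge0.9q_jm$ for all $j$, except with probability $Ke^{-\Omega(\alpha m)}$. Condition on component indices with this property. The $\xi_i$ are then independent. In $A$ we have $\omega_i\le\Lambda$ and $\sum_i\omega_i\le\sqrt2/\gamma$.

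Apply Lemma E.5 to the $\xi_i$ with unit weights, $p=d$ and $\Delta=40$. In $A$, apply it twice more with weights $\omega_i$ and $\Delta=400$: once to $\xi_i$ with $p=d$, and once to $P\xi_i$ with $p=K$. Let $G_j$ consist of the positions in $H_j$ that are accepted in every application and have original label $y^{(j)}$. All the stated matrix bounds hold.

Given the preceding points, a position is excluded with probability at most $0.05+0.005+0.005+\epsilon/28<0.08$. Azuma's inequality gives $|G_j|\ge0.9|H_j|$ except with probability $e^{-\Omega(\alpha m)}$. By (6), the total failure probability is at most $\delta/4$.

Since $2\eta m\le0.01|H_j|$, the size bound on $G_j'$ follows. Set $a_{il}=1/|G_j'|$ when $i,l$ lie in the same $G_j'$, and $a_{il}=0$ otherwise. The scalar and label constraints hold. The matrix in (5) is the sum of the scatter matrices of the $G_j'$ about their own means. It is therefore at most $\sum_{i\in G}\xi_i\xi_i^\top\preceq\Gamma I$. ∎

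**Proof of Lemma 5.4.** Let $a\in\mathcal G(H)$ and $D\subseteq H$ with $|D|\le3\eta m$. By (5), every $i$ satisfies $\sum_{l\in D}a_{il}\le0.01a_i$. Indices with $a_i=0$ contribute nothing below, and we omit them. For $i\in D$ and $l\notin D$, define
$$\pi_{il}=\frac{a_{il}}{\sum_{l'\notin D}a_{il'}},\qquad z_i=\sum_{l\notin D}\pi_{il}x_l.$$
Then $a_i\pi_{il}\le a_{il}/0.99$. By the symmetry of $a$,
$$\sum_{i\in D}a_i\pi_{il}\le1\qquad(l\notin D).\tag{9}$$
Cauchy–Schwarz, Jensen's inequality and (5) give, for every $V$,
$$\sum_{i\in D}a_i\|V(x_i-z_i)\|\le\Big(\frac{|D|}{0.99}\sum_{i\in D,\,l\notin D}a_{il}\|V(x_i-x_l)\|^2\Big)^{1/2}\le1.75\sqrt{\eta m\Gamma}\,\|V\|.\tag{10}$$

(i) All points contributing to $z_i$ have label $y_i$. By convexity and the Lipschitz bound,
$$\ell(W;x_i,y_i)\le\sum_{l\notin D}\pi_{il}\,\ell(W;x_l,y_l)+\sqrt2\|W(x_i-z_i)\|.$$
Multiply by $a_i$, sum over $D$, and apply (9) and (10). Adding the terms outside $D$ proves the claim, since $1.75\sqrt{80}<16$.

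(ii) Let $D$ be the corrupted positions of $A$. In the representation of $W\in\mathcal W$, replace $x_i$ by $z_i$ for each $i\in D$. The coefficient of $x_l=\bar x_l$, for $l\notin D$, becomes $b_l+\sum_{i\in D}\pi_{il}b_i$. Its norm is at most $2\Lambda$ by (9), and the sum of the norms does not increase. The remainder $\sum_{i\in D}b_i(x_i-z_i)^\top$ has norm at most $1.75\Lambda\sqrt{\eta m\Gamma}\le r$, by (10) and (7). Add it to $U$. ∎

## C Analysis of Algorithm 1

### C.1 Proof of Proposition 5.5

Assume the event of Lemma 5.3 for $A$. We construct a matrix $\widetilde W$ that depends only on the original half $A$ and lies in $\mathcal W$ after every permitted corruption. It will satisfy
$$\|\widetilde W\|\le\min\{R,\,1+O(\sqrt t)\},\qquad\mathbb E_{\mathcal D}\,\ell(\widetilde W;x,y)\le\kappa\rho\gamma.\tag{11}$$
If $r\ge1$, take $\widetilde W=U=W^*$ and go to Step 4. In Steps 1–3 assume $r<1$, so that $t>\kappa^2$.

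**Step 1: construction.** Let $\nu_j$ be the mean of $\xi_i$ over $G_j\subseteq A$. Define
$$N=\sum_jg_j\nu_j^\top,\qquad\widetilde W=W^\circ+N(I-P).$$
For $\|V\|\le1$,
$$\langle V,N\rangle\le\frac1{0.9}\sum_{i\in G}\omega_i\|V\xi_i\|\le\frac1{0.9}\Big(\frac{\sqrt2}\gamma\sum_{i\in G}\omega_i\|V\xi_i\|^2\Big)^{1/2}.$$
The same calculation applies to $NP$, with $P\xi_i$ in place of $\xi_i$. By (8) and (6),
$$\|N\|^2=O(\gamma^{-2}+t)=O(t),\qquad\|NP\|^2=O\Big(\frac{1+K/(\rho m)}{\gamma^2}\Big)=O\Big(\frac{\tau^2}{\gamma^2}\Big).$$
By (6), $\|N\|\le\kappa\gamma/\tau$. This proves the norm bound in (11).

**Step 2: membership in $\mathcal W$.** Let $\nu_j'$ be the mean of $\xi_i$ over $G_j'$. Put $b_i=g_j/|G_j'|$ for $i\in G_j'$, and $b_i=0$ elsewhere. Then $\|b_i\|\le\Lambda$ and $\sum_i\|b_i\|\le2/\gamma$, so the graph of Lemma 5.3 permits these coefficients. We have $\widetilde W=\sum_ib_ix_i^\top+U$ with
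$$U=U_0-NP+\sum_jg_j(\nu_j-\nu_j')^\top.$$
The last sum equals $\sum_{i\in G}h_i\xi_i^\top$, where $h_i=g_j/|G_j|-b_i$ for $i\in G_j$. Moreover,
$$\sum_{i\in G_j}\|h_i\|^2=\|g_j\|^2\Big(\frac1{|G_j'|}-\frac1{|G_j|}\Big)\le\Lambda^2|G_j\setminus G_j'|.$$
By Cauchy–Schwarz and Lemma 5.3, that sum has norm at most $\Lambda\sqrt{2\eta m\Gamma}$. The other two terms of $U$ have norm $O(\tau/\gamma)$. Thus $\|U\|\le r$ by (7).

**Step 3: expected loss.** Write $N(I-P)=(\kappa\gamma/\tau)V$ with $\|V\|\le1$. Since $V\mu_j=0$, a fresh point $x=\mu_j+\xi$ has $\widetilde Wx=W^\circ x+(\kappa\gamma/\tau)V\xi$. Using $\sqrt2\kappa\le0.02$, we obtain
$$\ell(\widetilde W;x,y)\le\ell_\gamma(W^\circ;x,y)+\frac{\sqrt2\kappa\gamma}\tau(\|V\xi\|-\tau)_+.$$
Lemma 5.2 and (3) now give the loss bound in (11).

**Step 4: empirical loss.** Condition on the original half $A$. The losses $\ell(\widetilde W;\bar x_i,\bar y_i)$ for $i\in B$ are independent, with means at most $\kappa\rho\gamma$. Let $T=2\kappa\rho\gamma/\eta$. Both $\mathbb 1\{\ell>T\}$ and $\min\{\ell/T,1\}$ lie in $[0,1]$ and have mean at most $\eta/2$. By the Chernoff bound, each sums to at most $\eta m$ over $B$, except with total probability $2e^{-\eta m/6}\le\delta/4$.

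Let $D$ contain the corrupted positions of $B$ and those whose original loss exceeds $T$. Then $|D|\le3\eta m$, and the losses outside $D$ sum to at most $2\kappa\rho\gamma m$. Lemma 5.4(i), (11) and (6) give
$$\frac{F(\widetilde W)}{\rho\gamma m}\le4\kappa+\frac{16\sqrt\eta R}{\rho\gamma}+16\sqrt{\frac{t\eta}\rho}\,\big(1+O(\sqrt t)\big)\le0.004+0.027+o(1)\le0.04.\qquad∎$$

### C.2 Proof of Proposition 5.6

Condition on component indices in $B$ that satisfy $|B_j|\ge0.9q_jm$ for all $j$. A *pattern* is a set $J\subseteq[K]$ with $|J|\le\rho/\alpha$ and $\sum_{j\in J}q_j\ge0.45\rho$, together with a rival label $\tilde y_j\ne y^{(j)}$ for each $j\in J$. There are at most $(2k/\alpha)^{\rho/\alpha}$ patterns.

Fix a pattern. Let $B_J=\bigcup_{j\in J}B_j$ and $s=|B_J|\ge0.4\rho m$. For $i\in B_j$ with $j\in J$, put $c_i=e_{y^{(j)}}-e_{\tilde y_j}$ and $f_i(W)=c_i^\top W\xi_i$. With independent uniform signs $\varepsilon_i$, define
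$$Z=\frac1s\sum_{i\in B_J}\varepsilon_ic_i\xi_i^\top.$$
For every fixed orthogonal projection $\Pi$,
$$\mathbb E\|Z\Pi\|^2\le\frac{5\,\mathrm{rank}\,\Pi}{\rho m},\qquad\mathbb E\|Z\|\le\gamma\sqrt{5t},\qquad2r\,\mathbb E\|Z\|\le0.005\gamma.\tag{12}$$

**Step 1: width of the candidate set.** We claim that, except with probability $e^{-\rho m/2}$ over the original half $A$,
$$\mathbb E_Z\sup_{W\in\overline{\mathcal W}}\langle W,Z\rangle\le0.21\gamma.\tag{13}$$

*Bounded covariance.* Let $\Pi$ project onto the span of the original points of $A$. It is independent of $Z$ and has rank at most $m$. Every $W\in\overline{\mathcal W}$ satisfies $\langle W,Z\rangle\le R\|Z\Pi\|+2r\|Z\|$. Now use (12) and
$$R\sqrt{5/\rho}\le0.126\gamma\sqrt{5\epsilon/(2\rho)}\le0.2\gamma.$$

*Logconcave.* Put $V_Z=Z(I-P)/\|Z\|$, with $V_Z=0$ when $Z=0$. Since $(I-P)\bar x_i=(I-P)\xi_i$, every $W\in\overline{\mathcal W}$ satisfies
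$$\langle W,Z\rangle\le R\|ZP\|+2r\|Z\|+\|Z\|\Big(\frac{2\tau}\gamma+2\Lambda\sum_{i\in A}(\|V_Z\xi_i\|-\tau)_+\Big).$$
We may assume $\mathbb E\|Z\|>0$. Let $\mathbb E'$ denote expectation under the law of $Z$ reweighted by $\|Z\|/\mathbb E\|Z\|$. Set $Y=\mathbb E'\sum_{i\in A}(\|V_Z\xi_i\|-\tau)_+$, which is a function of $A$.

By (4), $\mathbb E\exp(\frac12(\|V\xi\|-\tau)_+)\le1+\epsilon/2$ whenever $\|V\|\le1$. Jensen's inequality gives $\mathbb E_Ae^{Y/2}\le e^{\epsilon m/2}$. Hence $Y\le2\rho m$ except with probability $e^{-\rho m/2}$. In that case the left side of (13) is at most
$$R\sqrt{\frac{5K}{\rho m}}+0.005\gamma+\sqrt{5t}\Big(2\tau+\frac8\kappa\Big)=(0.005+o(1))\gamma,$$
by (6). This proves the claim.

**Step 2: a uniform bound.** Let $\phi(u)=\min\{u_+,\gamma\}$. Since $f_i(W)$ is centered, $\mathbb E\phi(f_i(W))\le\frac12\mathbb E|f_i(W)|\le R/\sqrt2\le0.045\gamma$. Given an original half $A$ satisfying (13), Fact E.2 yields
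$$\mathbb E\sup_{W\in\overline{\mathcal W}}\frac1s\sum_{i\in B_J}\phi(f_i(W))\le0.465\gamma.$$
One point changes this supremum by at most $\gamma/s$. By McDiarmid's inequality, except with probability $e^{-\Omega(\rho m)}$,
$$\sum_{i\in B_J}\phi(f_i(W))\le\gamma s/2\qquad\text{for all }W\in\overline{\mathcal W}.\tag{14}$$
By (6), a union bound over patterns has failure probability at most $\delta/4$. From now on assume (14) for all patterns, and the event of Lemma 5.3.

**Step 3: error.** Let $W\in\mathcal W\subseteq\overline{\mathcal W}$ have $F(W)<0.08\rho\gamma m$. Call component $j$ *weak* if $\mathrm{mar}(W;\mu_j,y^{(j)})\le0.18\gamma$.

Suppose the weak components have total weight at least $0.45\rho$. At most $\lceil0.45\rho/\alpha\rceil\le\rho/\alpha$ of them suffice to reach this weight. They form a pattern, with rivals that attain their margins. For $j\in J$ and $i\in G_j'\subseteq B$,
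$$\ell(W;x_i,y_i)\ge(0.8\gamma-f_i(W))_+\ge0.8\gamma-\phi(f_i(W)).$$
The graph of Lemma 5.3 and (14) give $F(W)\ge(0.8\cdot0.89-0.5)\gamma s\ge0.08\rho\gamma m$, a contradiction.

So the weak components have weight below $0.45\rho$. If $\rho=\alpha$ there are none, and otherwise their weight is below $0.45\epsilon$. In any other component, a point with label $y^{(j)}$ and $\|W\xi\|\le R\tau$ is classified correctly, because $\sqrt2R\tau<0.18\gamma$. By (3) and Lemma 5.1,
$$\mathrm{err}(W)\le0.45\epsilon+\epsilon/2+\epsilon/28<\epsilon.\qquad∎$$

### C.3 Proof of Lemma 5.7

Delete the entries of $a$ that the label constraints force to zero, and the $b_i$ of points whose labels are too rare. Giving all remaining entries of $a$ a sufficiently small common value $a^0$ satisfies (5) strictly. This value has polynomial bit length. The point $(a,b,U)=(a^0,0,0)$ also satisfies the constraints of Step 2 strictly.

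Both feasible regions are therefore convex bodies with known inner and outer balls of polynomial bit length. Their constraints are linear, second-order cone or semidefinite, so they have polynomial-time separation oracles. The ellipsoid method evaluates $F$ to any prescribed precision. It then minimizes the convex function $(a,b,U)\mapsto F(\sum_ib_ix_i^\top+U)$ to the required accuracy in polynomial time (Grötschel et al., 1988, Chapter 4). A slight contraction toward the interior point makes the output exactly feasible. The slack in the preceding estimates allows rational approximations of the parameters. ∎

## D Lower Bound on the Sample Complexity

**Proof of Lemma 5.8.** If $T$ fixes every sample point, replacing $O$ by $OT$ preserves its law and the learner's input, and replaces $v$ by $T^\top v$. This proves (i).

For (ii), the matrix $O'=OQ$ is Haar distributed and independent of $\overline S$ and the auxiliary randomness. Given $O'$, the sample $O'\overline S$ is an independent sample from $O'\mathcal D$. The learner's input $O\overline S=O'Q^{-1}\overline S$ is a permitted corruption of it. So $Ov$ is good for $OQ\mathcal D$ with probability at least $1-\delta$. ∎

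**Proof of Theorem 1.4.** Rescale to $\sigma=1$, and let $c_1$ be a small absolute constant. We may assume $\rho n\le c_1d/\gamma^2$, since otherwise the claim holds. In both cases (a) and (b), we then have $d\ge\gamma^2/c_1$.

**Step 1: the instances.** Let $u_1,u_2,u_3$ be orthonormal, let $\mathcal N$ be their orthogonal complement, and let $\zeta$ be standard Gaussian on $\mathcal N$. Take $w_1^*=-w_2^*=(u_1+u_3)/2$, with all other rows zero. A point with $\langle u_1+u_3,x\rangle=2s\gamma$ and $s=\pm1$ has margin at least $\gamma$. Its label is 1 if $s=1$ and 2 if $s=-1$.

Set $q=8\rho$ if $\rho\le1/17$, and $q=1/2$ otherwise. Then $\max\{\alpha,8\epsilon\}\le q\le9\rho$. Put $p=2500\rho n\le d/16$ and $\mu_\pm=\pm2\gamma u_1+Mu_2$.

- *Heavy-tailed instance.* Take $M=4\gamma$. The component $\mu_-+\zeta$ has weight $q$, and $\mu_++\chi\zeta$ has weight $1-q$. The independent factor $\chi$ equals $1/(4\sqrt\epsilon)\ge1$ with probability $16\epsilon$, and is zero otherwise.
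- *Gaussian instance.* Take $M=\sqrt{d/p}\ge2\gamma$. The components $\mu_\pm+\zeta$ each have weight $q$. Any remaining weight, which is then at least $\rho$, is placed at the point $2\gamma u_3$.

Both instances satisfy Assumptions 1.1 and 1.2. The second also satisfies Assumption 1.3.

Call a sample point *diffuse* if it has a nonzero Gaussian term. The expected number of diffuse points is at most $25\rho n$. Call the sample *regular* if there are at most $p$ of them and the matrix of their vectors $\zeta_i$ has smallest singular value at least $\sqrt d/2$. By Markov's inequality and Fact E.4, the sample is regular with probability at least $0.98$.

Take $v$ from Lemma 5.8. Goodness will always refer to this original vector. All Gaussian pieces lie in $u_3^\perp$, and every map $Q$ below fixes $u_3$. In calculations we therefore replace $v$ by its projection onto $u_3^\perp$, normalized if nonzero. The projection is nonzero whenever $v$ is good, since class 2 has weight above $\epsilon$. Write $v_1,v_2,v_{\mathcal N}$ for its parts along $u_1,u_2,\mathcal N$.

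Consider a Gaussian piece $\mu_s+\theta\zeta$ of mass at least $8\epsilon$. A good rule errs on at most $1/8$ of it, whereas a standard normal variable exceeds 1 with probability above $1/8$. Hence goodness for $Q\mathcal D$ implies
$$s\langle v,Q\mu_s\rangle\ge\theta\,\|(Q^\top v)_{\mathcal N}\|\ge0.\tag{15}$$

On a regular sample, write $v=\sum_i\beta_ix_i+v_\perp$. Here the sum is the projection of $v$ onto the span of the sample points in $u_3^\perp$, and $\beta$ has minimum norm. Projecting the sum onto $\mathcal N$ shows that
$$\sum_{i\text{ diffuse}}\beta_i^2\le4/d.\tag{16}$$
Condition on the sample, $\beta$ and any auxiliary randomness. By Lemma 5.8(i), $v_\perp$ is spherically symmetric in a space of dimension at least $d/2$. For any vector $h$ determined by the conditioning, Chebyshev's inequality gives
$$|\langle v_\perp,h\rangle|\le15\|h\|/\sqrt d\qquad\text{with probability at least }0.99.\tag{17}$$

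**Step 2: the heavy-tailed instance.** Here $\gamma\sqrt\epsilon\ge1$. With positive probability, the sample is regular, $v$ is good for $\mathcal D$, and (17) holds for $h=2u_1-u_2$. By (15),
$$2\gamma v_1+4\gamma v_2\ge\frac{\|v_{\mathcal N}\|}{4\sqrt\epsilon},\qquad2\gamma v_1-4\gamma v_2\ge0.$$
Thus $|v_2|\le v_1/2$ and $\|v_{\mathcal N}\|\le16\gamma\sqrt\epsilon\,v_1$, so $1\le18\gamma\sqrt\epsilon\,v_1$. The vector $h$ is orthogonal to every point of class 1 and has inner product $-8\gamma$ with every point of class 2. By (16),
$$\frac1{18\gamma\sqrt\epsilon}\le v_1\le\langle v,h\rangle\le16\gamma\sqrt{\frac pd}+\frac{15\sqrt5}{\sqrt d}.$$
The last term is at most half the left side. Therefore $n=\Omega(d/(\rho\epsilon\gamma^4))$.

**Step 3: the Gaussian instance without corruptions.** Suppose the sample is regular, $v$ is good for $\mathcal D$, and (17) holds for $u_1$. These events hold together with positive probability. By (15), $2\gamma v_1\ge M|v_2|+\|v_{\mathcal N}\|$, so $1\le(2+2\gamma)v_1\le4\gamma v_1$.

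Let $s_i$ be the sign of point $i$, and put $X=\sum_is_i\beta_i$. Then $v_1=2\gamma X+\langle v_\perp,u_1\rangle$, and the last term is at most $v_1/2$. Hence
$$\frac1{4\gamma}\le v_1\le4\gamma X.\tag{18}$$
Since $X\le2\sqrt{p/d}$ by (16), we obtain $n=\Omega(d/(\rho\gamma^4))$. In particular, $\eta n\ge1$ in case (a) as well.

**Step 4: the rotations.** We stay with the Gaussian instance. Let $b=\lfloor\eta n\rfloor\ge\eta n/2$ and $L=\lceil p/b\rceil=O(\rho/\eta)$. On a regular sample, place the diffuse indices in distinct, uniformly random cells of an $L\times b$ array.

For a nonempty row $D$, choose $g,f_0\in\mathcal N$ of minimum norm such that, for all diffuse $i$,
$$\langle g,\zeta_i\rangle=s_i\mathbb 1\{i\in D\},\qquad\langle f_0,\zeta_i\rangle=1.$$
Regularity gives $\|g\|\le2\sqrt{\eta n/d}$ and $\|f_0\|\le2/M$. The vector $f=u_2-Mf_0$ is orthogonal to every sample point and has norm at most $\sqrt5$.

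The plane spanned by $f$ and $g$ is orthogonal to $u_1$, to $u_3$, and to all sample points outside $D$. Let $z$ be the projection of $Mu_2$ onto this plane. Then $\|z\|\ge\langle f,Mu_2\rangle/\|f\|\ge M/\sqrt5$. Put $\hat g=g/\|g\|$. Let $Q_D^\pm$ rotate the plane so that $z$ goes to $\pm\|z\|\hat g$, and fix its orthogonal complement. For an empty row or an irregular sample, set $Q_D^\pm=I$. Each of these maps moves at most $\eta n$ points, so Lemma 5.8(ii) applies to it.

**Step 5: choosing a row.** Put $X_D=\sum_{i\in D}s_i\beta_i$. We claim that, with positive probability, the events of Step 3 hold and some row $D$ has the following three properties:

- $X_D\ge X/(2L)$;
- $v$ is good for both $Q_D^+\mathcal D$ and $Q_D^-\mathcal D$;
- (17) holds for its vector $\hat g$.

In case (a), use the first row. Given the sample and $v$, the variable $X_D$ is a sum sampled without replacement. It has mean $X/L$ and, by (16), variance at most $4/(Ld)$. When $X\ge1/(16\gamma^2)$, as in (18), Chebyshev's inequality gives $\Pr(X_D<X/(2L))\le4096L\gamma^4/d\le0.01$. All failure probabilities together are at most $3\delta+0.05<1$.

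In case (b), use a row maximizing $X_D$, so that $X_D\ge X/L$. This choice depends only on the sample, $\beta$ and the array, so (17) applies. Require goodness for the identity and for all $2L$ rotations. The total failure probability is at most $(2L+1)\delta+0.04<1$ when $c$ is small. This proves the claim.

**Step 6: conclusion.** For this row, (15) gives
$$0\le\langle v,Q_D^-\mu_+-Q_D^+\mu_-\rangle=4\gamma v_1-2\|z\|\langle v,\hat g\rangle.$$
Also $\langle v,\hat g\rangle\ge X_D/\|g\|-15/\sqrt d$. Using $M\le\sqrt d$ and (18), we obtain
$$\frac X{2L\|g\|}\le\frac{2\sqrt5\,\gamma v_1}M+\frac{15}M\le\frac{65\gamma v_1}M\le\frac{260\gamma^2X}M.$$
Cancel $X>0$ and substitute the bounds on $M$, $L$ and $\|g\|$:
$$\sqrt{\frac d{\rho n}}=O\left(\gamma^2\,\frac\rho\eta\sqrt{\frac{\eta n}d}\right),\qquad\text{so}\qquad n=\Omega\left(\frac d{\rho\gamma^2}\sqrt{\frac\eta\rho}\right).$$
Combining this with Step 2 proves the bounded covariance statement. Combining it with Step 3 proves the logconcave statement. ∎

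## E Useful Lemmas

**Fact E.1** (Lovász & Vempala, 2007, Lemma 5.17)**.** *If $X$ is logconcave and $\mathbb E\|X\|^2\le1$, then $\Pr(\|X\|>u)\le e^{1-u}$ for $u\ge1$. Affine images of logconcave vectors are logconcave.*

**Fact E.2** (Symmetrization and contraction; Ledoux & Talagrand, 1991)**.** *Let $f_i$ be independent integrable random linear functions on a bounded set, let $\phi$ be 1-Lipschitz, and let $\varepsilon_i$ be independent uniform signs. Then*
$$\mathbb E\sup_W\sum_i\big[\phi(f_i(W))-\mathbb E\phi(f_i(W))\big]\le2\,\mathbb E\sup_W\sum_i\varepsilon_if_i(W).$$

**Fact E.3** (Rockafellar & Wets, 1982)**.** *Let $f(W,z)$ be convex in the finite-dimensional variable $W$ and integrable in $z$ for every $W$. Every subgradient of $\mathbb Ef(\cdot,z)$ at $W$ is the expectation of a measurable selection of subgradients of $f(\cdot,z)$ at $W$.*

**Fact E.4** (Davidson & Szarek, 2001)**.** *A standard Gaussian $p\times N$ matrix with $p\le N$ has smallest singular value at least $\sqrt N-\sqrt p-u$ with probability at least $1-e^{-u^2/2}$.*

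**Lemma E.5** (Weighted barrier)**.** *Let $\zeta_1,\dots,\zeta_m$ be independent, with $\mathbb E\zeta_i\zeta_i^\top\preceq I$ and $\mathbb E\|\zeta_i\|^2\le p$. Fix weights $\omega_i\in[0,\bar\omega]$ and a number $\Delta$, where $p,\bar\omega,\Delta>0$. There is a sequential rule that rejects each index with probability at most $2/\Delta$ given the preceding vectors, and for which*
$$\sum_{i\text{ accepted}}\omega_i\zeta_i\zeta_i^\top\preceq\Delta\Big(\sum_i\omega_i+\bar\omega p\Big)I.$$

*Proof.* For $0\preceq M\prec uI$, define
$$\Phi(u,M)=\frac pu+\mathrm{tr}\Big[(uI-M)^{-1}-\frac Iu\Big],\qquad\Psi(u,M)=\frac p{u^2}+\mathrm{tr}\Big[(uI-M)^{-2}-\frac I{u^2}\Big].$$
The function $\Psi=-\partial_u\Phi$ is positive and decreasing in $u$. Start from $M=0$ and $u=\Delta\bar\omega p$. We maintain the invariants $M\prec uI$ and $\Phi(u,M)\le1/(\Delta\bar\omega)$.

At step $i$, raise $u$ to $u'=u+\Delta\omega_i$. Put $T=(u'I-M)^{-1}$ and $\Psi=\Psi(u',M)$. Raising $u$ lowers $\Phi$ by at least $\Delta\omega_i\Psi$. Since $T\succeq I/u'$, the two moment bounds give, conditionally on the past,
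$$\mathbb E\,\zeta_i^\top T\zeta_i\le\Phi(u',M),\qquad\mathbb E\,\zeta_i^\top T^2\zeta_i\le\Psi.$$
Accept $i$ if
$$\frac{\zeta_i^\top T^2\zeta_i}{\Delta\Psi}+\omega_i\zeta_i^\top T\zeta_i<1.$$
By Markov's inequality, rejection has conditional probability at most $2/\Delta$.

On acceptance, add $\omega_i\zeta_i\zeta_i^\top$ to $M$. The new matrix is below $u'I$ because $\omega_i\zeta_i^\top T\zeta_i<1$. By the Sherman–Morrison formula, $\Phi$ increases by
$$\frac{\omega_i\zeta_i^\top T^2\zeta_i}{1-\omega_i\zeta_i^\top T\zeta_i}\le\Delta\omega_i\Psi.$$
Both invariants are preserved, and the final value of $u$ is the stated bound. ∎
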